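# The sample complexity of stochastic linear optimization under a probability multimeasure

Claude

*Autonomous unpublished manuscript*

We ask how many samples are needed to solve a stochastic linear program whose uncertainty is described by a probability multimeasure in $\mathbb R^d$, with $d\ge2$ fixed. The task is to find one decision that no feasible decision dominates by more than $\varepsilon$ in the Hausdorff distance. Suppose that the coefficients are nonnegative, the payoffs lie in $[0,1]$, the feasible polytope has dimension $s$, and the total mass of the multimeasure is the Euclidean ball. We prove that the worst-case sample size of the best rule is
$$\min\{s^3\varepsilon^{-2},\ s\,\varepsilon^{-6d/(d+2)}\}$$
up to powers of $\log(1/\varepsilon)$. The upper bound holds for every unit ball. By contrast, $O(s\varepsilon^{-2})$ samples suffice to estimate the whole objective. We also show that fixed weighted scalarizations miss the optimal exponent when $d\ge3$, and that solutions of the sampled problems can cluster at a point that is not a solution.

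**Keywords:** stochastic linear optimization; probability multimeasure; set-valued optimization; minimax lower bound; Kolmogorov width

## 1. Stochastic linear optimization from samples

Decision models with random coefficients are usually solved from data. An investor who divides capital among $m$ assets, for instance, sees only finitely many past returns and needs to know how many are enough. The underlying model is
$$\max\ \sum_{j=1}^m\alpha_j(\omega)x_j\qquad\text{subject to}\qquad x\in X=\{x:Ax=b,\ x\ge0\}.$$
Suppose that $\omega$ has an ordinary probability distribution, the payoffs lie in $[0,1]$, and $X$ is compact of dimension $s$. Then the worst-case sample size for maximizing the expected payoff to within $\varepsilon$ has order $s/\varepsilon^2$. See Cheng *et al* (2026) and Yang and Yuan (2026) for recent work on the scalar case.

To model incomplete information, La Torre and Mendivil (2018) replace the distribution by a probability multimeasure $\phi$. The expected coefficients $E_j=\int\alpha_j\,d\phi$ become convex subsets of $\mathbb R^d$, and the deterministic equivalent problem is
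$$\max\ F(x):=\sum_{j=1}^mE_jx_j\qquad\text{subject to}\qquad x\in X.\tag{DLP}$$
A point $x$ is a *solution* if no $F(y)$ with $y\in X$ strictly contains $F(x)$. They introduce a sampling scheme that estimates each $E_j$ at the rate $n^{-1/2}$. Their Theorem 3.6 states that cluster points of solutions of the sampled problems solve (DLP). One would hope to sharpen this to a finite-sample guarantee with the classical size $s/\varepsilon^2$.

We show that no rule has such a guarantee. Call $x$ an *$\varepsilon$-solution* if every feasible $y$ with $F(y)\supseteq F(x)$ satisfies $d_H(F(y),F(x))\le\varepsilon$. Under the assumptions in the abstract, Theorem 3.3 shows that the worst-case sample size for finding one is
$$M(s,\varepsilon):=\min\{s^3\varepsilon^{-2},\ s\,\varepsilon^{-6d/(d+2)}\},\tag{1.1}$$
up to powers of $\log(1/\varepsilon)$ and constants depending on $d$. Once $\varepsilon$ is small in terms of $s$ and $d$, the order is exactly $s^3/\varepsilon^2$. The exponent $6d/(d+2)$ equals $3$ in the plane and stays below $6$ in every dimension.

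The obstruction is a trade-off. There are problems in which every decision can be changed so as to gain $\varepsilon$ in one direction while losing at most $\delta\ll\varepsilon$ in the others. An undetected improvement of size $\delta$ then pays for all the losses, and the decision is dominated by $\varepsilon$. For the lower bound we construct such problems from spherical harmonics. For the upper bound we show, by a fixed point and volume argument, that every convex set close to a low-dimensional subspace has a point admitting no such trade (Theorem 2.6).

Our notion of $\varepsilon$-solution is the approximate efficiency of Tanaka (1995), applied to support functions; see Ogata and Tanaka (2019) for a set-valued version. Bounded trade-offs go back to Geoffrion (1968), and approximate versions appear in Kesarwani *et al* (2019). Random approximation of multiobjective programs has been studied by Vogel (1999) and Fliege and Xu (2011). The closest lower bounds we know are those of Ararat and Tekin (2021). They concern finitely many designs and objectives, and accept designs that a small perturbation makes undominated. Under that weaker requirement, $O(s/\varepsilon^2)$ samples would produce an acceptable point here. We know of no earlier minimax rate for $\varepsilon$-solutions of (DLP).

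Section 2 develops the statistical and geometric tools, and Section 3 proves the bounds. Section 4 gives two examples, one of which shows that the stability theorem quoted above fails as stated. Section 5 concludes.

## 2. Probability multimeasures and nearly maximal points

### 2.1. Preliminaries

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^d$, and write $\operatorname{spt}(p,K)=\max_{u\in K}p\cdot u$. A *unit ball* $\mathbb B$ is an origin-symmetric convex body, and its *dual sphere* is $\mathbb S^*=\{p:\operatorname{spt}(p,\mathbb B)=1\}$. The inclusion $K\subseteq L+\delta\mathbb B$ holds exactly when $\operatorname{spt}(\cdot,K)\le\operatorname{spt}(\cdot,L)+\delta$ on $\mathbb S^*$. The Hausdorff distance $d_H$ is the uniform distance between support functions on $\mathbb S^*$.

A *$\mathbb B$-probability multimeasure* (pmm) is a countably additive map $\phi$ from a $\sigma$-algebra on $\Omega$ to $\mathcal K$, all of whose values contain $0$, with $\phi(\Omega)=\mathbb B$. As in La Torre and Mendivil (2018), let $\mu$ be its normalized total variation and $f:\Omega\to\mathcal K$ its density with respect to $\mu$. Then
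$$0\in f(\omega)\subseteq2d\,\mathbb B,\qquad\int f\,d\mu=\mathbb B.\tag{2.1}$$
The constant $2d$ comes from their Proposition 2.4, applied with an Auerbach basis. Every point of $\int f\,d\mu$ is the integral of a measurable selection of $f$ (Aubin and Frankowska, 1990, Section 8.6).

The symbols $|\cdot|$ and $\operatorname{dist}$ refer to the Euclidean norm. Inequalities between vectors are coordinatewise, $e_i$ is the $i$th unit vector, and $\mathbf 1=\sum_ie_i$. The positive constants $c,C$ depend only on $d$ and may change from line to line.

**Definition 2.1** (*normalized problem*) A problem (DLP) is *normalized* if $X$ is nonempty and compact, the $\alpha_j$ are bounded and nonnegative, and $\alpha(\omega)\cdot x\le1$ for all $\omega\in\Omega$ and $x\in X$.

For such a problem, $0\in F(x)\subseteq\mathbb B$ and
$$\operatorname{spt}(p,F(x))=\int(\alpha\cdot x)\operatorname{spt}(p,f)\,d\mu,\tag{2.2}$$
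which is affine in $x$. A *sample* consists of the pairs $(\alpha(\omega_i),f(\omega_i))$, $i\le n$, where the $\omega_i$ are independent with law $\mu$. It determines the empirical objective
$$F^n(x)=\frac1n\sum_{i\le n}(\alpha(\omega_i)\cdot x)f(\omega_i).$$

### 2.2. Statistical and metric properties of the objective

The first property is a routine uniform law of large numbers.

**Lemma 2.2** *For a normalized problem with $\dim X\le s$, where $s\ge1$, we have $\sup_{x\in X}d_H(F^n(x),F(x))\le C\sqrt{s/n}$ with probability at least $2/3$.*

*Proof* The set $Y=\operatorname{conv}(X\cup-X)$ is the unit ball of a normed space of dimension at most $s+1$, and $|\alpha\cdot y|\le1$ on $Y$. Let $\Delta(y,p)$ be the difference between the empirical and true means of $(\alpha\cdot y)\operatorname{spt}(p,f)$.

Fix $y\in Y$. By (2.1) and Hoeffding's inequality, $\Delta(y,\cdot)$ has sub-Gaussian increments with constant $C/\sqrt n$ in the dual norm, and $\Delta(y,0)=0$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives
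$$\mathbb P\Big(\sup_{p\in\mathbb S^*}|\Delta(y,p)|>C(1+t)/\sqrt n\Big)\le2e^{-t^2}.$$
Since $\Delta$ is linear in $y$, its supremum over $Y$ is at most twice its supremum over a $1/2$-net, which can be chosen with at most $5^{s+1}$ points. A union bound with $t=C\sqrt s$ finishes the proof. □

The second property uses the fact that the sets $f(\omega)$ average to the fixed body $\mathbb B$. We need the theorem of Carl and Pajor (1988) in its dual form: if $T$ is a bounded operator from a Hilbert space to $\ell_\infty^N$ and $k\ge1$, then the image of the unit ball lies within distance
$$C_0\|T\|\sqrt{\log(1+N/k)/k}\tag{2.3}$$
of a subspace of dimension at most $k$. Here $C_0$ is absolute. The net in the next proof is that of Dudley (1974).

**Proposition 2.3** (Width of the objective) *Consider a normalized problem, points $p_1,\dots,p_N\in\mathbb S^*$ with $N\ge2$, and $0<r\le1$. The set*
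$$P=\{(\operatorname{spt}(p_i,F(x)))_{i\le N}:x\in X\}\subseteq[0,1]^N$$
*lies within $\ell_\infty$ distance $Cr^{(d+2)/2}\sqrt{\log N}$ of a subspace of dimension at most $Cr^{1-d}$.*

*Proof* By John's theorem we may choose coordinates in which $\mathbb B$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Then $|p_i|\le1$.

Consider the pairs $(u,q)$ with $u\in\mathbb B$, $|q|=1$ and $q\cdot u=\operatorname{spt}(q,\mathbb B)$. Any two satisfy $(u-u')\cdot(q-q')\ge0$, so
$$|u-u'|^2+|q-q'|^2\le|(u+q)-(u'+q')|^2.$$
The points $u+q$ are at distance $1$ from $\mathbb B$. Balls of radius $r/2$ about them therefore lie in a shell of volume at most $Cr$. A maximal $r$-separated family of these points gives at most $Cr^{1-d}$ pairs $(u_l,q_l)$ such that every pair is within $r$ of one of them in both components.

Choose selections $\zeta_l$ of $f$ with $\int\zeta_l\,d\mu=u_l$. The function $\operatorname{spt}(q_l,f)-q_l\cdot\zeta_l$ is nonnegative and has integral zero, so it vanishes almost everywhere. If $(u,q)$ is within $r$ of $(u_l,q_l)$, it follows from (2.1) that $h=\operatorname{spt}(q,f)-q\cdot\zeta_l$ satisfies $0\le h\le Cr$ almost everywhere. Moreover,
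$$\int h\,d\mu=q\cdot(u-u_l)\le(q-q_l)\cdot(u-u_l)\le r^2.$$
Hence $\|h\|_{L^2(\mu)}\le Cr^{3/2}$. By homogeneity and (2.2),
$$\operatorname{spt}(p_i,F(x))=p_i\cdot\int(\alpha\cdot x)\zeta_{l(i)}\,d\mu+\int(\alpha\cdot x)h_i\,d\mu,\qquad\|h_i\|_{L^2(\mu)}\le Cr^{3/2}.$$
The vector of first terms lies in a fixed subspace of dimension at most $Cr^{1-d}$. The vector of second terms is the image of $\alpha\cdot x$ under an operator $L^2(\mu)\to\ell_\infty^N$ of norm at most $Cr^{3/2}$. Apply (2.3) with $k=\lceil r^{1-d}\rceil$. □

### 2.3. Nearly maximal points of convex sets of small width

A $k$-dimensional compact convex set has a point at which losses of at most $\delta$ permit gains of at most $k\delta$ (see Proposition 3.6). We need a similar statement for sets that are only close to a $k$-dimensional subspace, and we cannot afford to multiply the approximation error by $k$.

If every point admitted a large gain, we would like to choose the gains continuously and contradict Brouwer's theorem. A partition of unity can dilute them by a factor of order $k$. Instead we make many small random choices, each of which increases $k$-dimensional volume by a bounded factor.

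Recall that for a nonempty closed convex set $\Gamma$, the function $\psi=\frac12\operatorname{dist}(\cdot,\Gamma)^2$ is convex with $1$-Lipschitz gradient. Consequently (Nesterov, 2004, Theorem 2.1.5),
$$\tfrac12|\nabla\psi(z')-\nabla\psi(z)|^2\le\psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z).\tag{2.4}$$

**Lemma 2.4** *Let $Y,\Gamma\subseteq\mathbb R^N$ be nonempty, closed and convex, with $|y|\le R$ on $Y$, and let $R,\tau>0$. There is an $(R/\tau)^2$-Lipschitz map $y:\mathbb R^N\to Y$ with*
$$\operatorname{dist}(z-y(z),\Gamma)^2\le\operatorname{dist}(z,Y+\Gamma)^2+\tau^2.$$

*Proof* Let $y(z)$ minimize $\psi(z-y)+\frac12(\tau/R)^2|y|^2$ over $Y$. This gives the stated inequality. For $y=y(z)$ and $y'=y(z')$, adding the two optimality conditions yields
$$(\tau/R)^2|y-y'|^2\le(\nabla\psi(z-y)-\nabla\psi(z'-y'))\cdot(y-y')\le|z-z'|\,|y-y'|.$$
For the last step, insert $\nabla\psi(z-y')$ and use that $\nabla\psi$ is monotone and $1$-Lipschitz. □

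The next lemma defines one random choice. Its use of exponential perturbations follows Kalai and Vempala (2005) and Miller *et al* (2013).

**Lemma 2.5** *Let $N\ge2$, $\rho>0$ and $0<a\le1/2$. Let $\Gamma=\Gamma-\mathbb R^N_+$ be a nonempty closed convex set such that*
$$\text{for every }z\in\Gamma\text{ there is }j\text{ with }z+e_j-\rho\mathbf 1\in\Gamma.\tag{2.5}$$
*Put $\Phi=\frac12\operatorname{dist}(\cdot,\Gamma)^2$. There is a continuous map $U:\mathbb R^N\times\mathbb R^N_+\to[0,a]^N$ with the following properties.*

*(i) At most one coordinate of $U(z,\xi)$ is nonzero, and each coordinate is $\sqrt2$-Lipschitz in $z$.*

*(ii) $\Phi(z+U(z,\xi)-2a\rho\mathbf 1)\le\Phi(z)+2a\|\xi\|_\infty^2$.*

*(iii) If the $\xi_i$ are independent exponential variables of mean $144a$, then $\mathbb P(\|U(z,\xi)\|_\infty<a)\le1/144$ for every $z$.*

*Proof* The function $\Phi$ is nondecreasing in each coordinate, so $\nabla\Phi\ge0$ and
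$$\Delta_i(z):=\Phi(z-\rho\mathbf 1+e_i)-\Phi(z-\rho\mathbf 1)\ge0.$$
By (2.4), $|\nabla\Delta_i|^2\le2\Delta_i$. Thus $\sqrt{\Delta_i+t}$ is $2^{-1/2}$-Lipschitz for each $t>0$, and so is $\sqrt{\Delta_i}$. Define
$$\eta_i=\xi_i-\sqrt{\Delta_i(z)},\qquad U_i(z,\xi)=\min\Big\{a,\ \big(\eta_i-\max_{j\ne i}\eta_j\big)_+\Big\}.$$
This gives (i).

For (ii), put $\Delta=\Phi(z)-\Phi(z-\rho\mathbf 1)$. Applying (2.5) at the point of $\Gamma$ nearest to $z$ gives an index $j$ with $\Phi(z+e_j-\rho\mathbf 1)\le\Phi(z)$, that is, $\Delta_j(z)\le\Delta$. Write $U=te_i$, where $0\le t\le a$ and $i$ maximizes $\eta_i$. From $\eta_i\ge\eta_j\ge-\sqrt\Delta$ we obtain $\Delta_i(z)\le2\Delta+2\xi_i^2$. Also,
$$z+te_i-2a\rho\mathbf 1\le(1-2t)z+t(z-\rho\mathbf 1)+t(z-\rho\mathbf 1+e_i).$$
By monotonicity and convexity, the value of $\Phi$ at the left side is at most $\Phi(z)+t(\Delta_i(z)-2\Delta)\le\Phi(z)+2a\xi_i^2$.

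For (iii), note that $\mathbb P(\xi_i\ge t+a)\ge e^{-1/144}\,\mathbb P(\xi_i\ge t)$ for all real $t$. Conditioning on the other coordinates gives
$$\mathbb P(\|U\|_\infty=a)=\sum_i\mathbb P\big(\eta_i\ge\max_{j\ne i}\eta_j+a\big)\ge e^{-1/144}\sum_i\mathbb P\big(\eta_i\ge\max_{j\ne i}\eta_j\big)\ge1-\tfrac1{144}.\qquad\square$$

**Theorem 2.6** (Nearly maximal points) *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $k\ge1$ and $0<\varepsilon\le1$. Let $P\subseteq[0,1]^N$ be a nonempty compact convex set lying within $\ell_\infty$ distance $c_0\varepsilon/\log^2N$ of a subspace $V$ of dimension at most $k$. Put*
$$\delta=\frac{c_0\,\varepsilon}{k\log(N/\varepsilon)}.$$
*Then there is $z\in P$ such that every $z'\in P$ with $z'\ge z-\delta\mathbf 1$ satisfies $z'\le z+\varepsilon\mathbf 1$.*

*Proof* Decreasing $k$ strengthens the conclusion, so we may assume that $\dim V=k\ge1$. Suppose that the conclusion fails. Replace $P$ by $P/\varepsilon$ and put $\rho=\delta/\varepsilon$. Then $\Gamma=P-\mathbb R^N_+$ satisfies (2.5). Set
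$$\lambda=2+\log N,\qquad a=2^{-22}\lambda^{-2},\qquad\tau=a/32,\qquad J=\lfloor1/(8\rho)\rfloor,$$
and take $\Phi$ and $U$ from Lemma 2.5. Let $I=[-\tau,\tau]^N$ and $\Theta=V\cap(P+3I)$. If $c_0$ is small, then $J\ge1$ and $P\subseteq\Theta+I$.

*Step 1: a random map.* Both $P$ and $\Theta$ lie in the Euclidean ball of radius $R=2\sqrt N/\varepsilon$. Put $\Lambda=(R/\tau)^2$. Apply Lemma 2.4 to the pairs of sets $(P,3I)$, $(\Theta,I)$ and $(P,-\mathbb R_+^N)$. We obtain $\Lambda$-Lipschitz maps $u$, $\vartheta$ and $y$, with values in $P$, $\Theta$ and $P$ respectively, such that
$$\begin{aligned}\|u(\theta)-\theta\|_\infty&\le4\tau&&(\theta\in\Theta),\\ \|\vartheta(z)-z\|_\infty&\le2\tau&&(z\in P),\\ |(z-y(z))_+|^2&\le2\Phi(z)+\tau^2&&(z\in\mathbb R^N).\end{aligned}\tag{2.6}$$
Let $\xi^0,\dots,\xi^{J-1}$ be independent random vectors as in Lemma 2.5(iii). For $\theta\in V$ define
$$Z_0=u(\theta),\qquad Z_{t+1}=Z_t+U(Z_t,\xi^t)-2a\rho\mathbf 1,\qquad G(\theta)=\theta-\vartheta(y(Z_J)).$$
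Call $\theta\in\Theta$ *slow* if $\|U(Z_t,\xi^t)\|_\infty<a$ for more than $J/2$ values of $t$. Let $\Sigma$ be the random set of slow points. Since $Z_t$ is independent of $\xi^t$, a union bound over sets of steps gives
$$\mathbb P(\theta\in\Sigma)\le2^J144^{-J/2}=6^{-J}.\tag{2.7}$$

*Step 2: $G(\Sigma)$ contains a ball with probability at least $1/2$.* The maximum of $N$ independent standard exponential variables has mean $\sum_{i\le N}1/i$ and variance $\sum_{i\le N}1/i^2$. Its second moment is therefore at most $\lambda^2$. By Markov's inequality,
$$\sum_t\|\xi^t\|_\infty^2\le2J(144a\lambda)^2$$
with probability at least $1/2$. We work on this event. Since $\Phi(Z_0)=0$, Lemma 2.5(ii) and (2.6) give, for every $\theta$,
$$|(Z_J-y(Z_J))_+|^2\le8aJ(144a\lambda)^2+\tau^2<a^2J/8.\tag{2.8}$$

Take $v\in V$ with $|v|\le\tau$. The continuous map $\theta\mapsto\vartheta(y(Z_J))+v$ sends $\Theta$ into itself. By Brouwer's theorem, $G(\theta)=v$ for some $\theta\in\Theta$. At this point (2.6) gives $\|y(Z_J)-u(\theta)\|_\infty\le7\tau<a/4$. Put $w=\sum_tU(Z_t,\xi^t)$. As $2aJ\rho\le a/4$, we have
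$$Z_J-y(Z_J)\ge w-\tfrac a2\mathbf 1.$$
If $\theta$ were not slow, the coordinates with $w_i\ge a$ would sum to at least $aJ/2$. The left side of (2.8) would then be at least $\sum_{w_i\ge a}w_i^2/4\ge a^2J/8$, a contradiction. So $G(\Sigma)$ contains the ball of radius $\tau$ in $V$.

*Step 3: the Jacobian of $G$.* The maps $H_t(\theta)=(\theta,Z_t(\theta))$ are Lipschitz. At almost every $\theta\in V$ they are all differentiable, and so is $G$. Fix such a point.

The coordinates of $\theta\mapsto U(Z_t(\theta),\xi^t)$ are nonnegative, so those that vanish at this point have derivative zero there. By Lemma 2.5(i), at most one coordinate remains, and its derivative in a direction $h$ is at most $\sqrt2\,|DH_t\,h|$ in absolute value. Hence
$$DH_{t+1}=(\mathrm{Id}+L_t)\,DH_t,$$
where $L_t$ has rank at most one and norm at most $\sqrt2$. The map $\mathrm{Id}+L_t$ fixes a hyperplane pointwise and has norm less than $3$. It therefore multiplies $k$-dimensional volumes by at most $3$.

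Finally, $H_0$ is $2\Lambda$-Lipschitz and $G$ is a $2\Lambda^2$-Lipschitz function of $H_J$. Thus $|\det DG|\le(4\Lambda^3)^k3^J$ almost everywhere.

*Step 4: comparison of volumes.* The area formula (Evans and Gariepy, 1992, Section 3.3) gives $\operatorname{vol}_kG(\Sigma)\le(4\Lambda^3)^k3^J\operatorname{vol}_k\Sigma$. Taking expectations and using Step 2 and (2.7), we obtain
$$\tfrac12\tau^k\le(4\Lambda^3R)^k\,2^{-J}.$$
Hence $J\le C_1k\log(N/\varepsilon)$, where $C_1$ is absolute and independent of $c_0$. But $J\ge k\log(N/\varepsilon)/(8c_0)-1$. This is a contradiction when $c_0$ is small enough. □

## 3. The deterministic equivalent problem

We now return to (DLP) and determine the number of samples it requires.

**Definition 3.1** For $\delta\ge0$ and $x\in X$, let $\operatorname{gap}_\delta(x)$ be the least $\varepsilon\ge0$ such that, for all $y\in X$,
$$F(x)\subseteq F(y)+\delta\mathbb B\quad\Longrightarrow\quad F(y)\subseteq F(x)+\varepsilon\mathbb B.$$
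The point $x$ is an *$\varepsilon$-solution* if $\operatorname{gap}_0(x)\le\varepsilon$.

The $0$-solutions are exactly the solutions of (DLP). A *rule* is a measurable, possibly randomized map from samples to $X$. It may depend on $X$, $\mathbb B$ and $\varepsilon$.

**Definition 3.2** (*sample complexity*) Let $n_{\mathbb B}(s,\varepsilon)$ be the least $n$ with the following property. For every feasible set $X$ of dimension at most $s$, some rule using $n$ observations returns an $\varepsilon$-solution with probability at least $2/3$ in every normalized problem on $X$ with a $\mathbb B$-pmm.

**Theorem 3.3** (Sample complexity) *Let $d\ge2$, $s\ge1$ and $0<\varepsilon\le1/64$, and let $M$ be as in (1.1).*

*(a) If $\mathbb B$ is the Euclidean ball, then $n_{\mathbb B}(s,\varepsilon)\ge c\,M(s,\varepsilon)\log^{-6}(1/\varepsilon)$.*

*(b) If $\mathbb B$ is the Euclidean ball and $\varepsilon$ is sufficiently small in terms of $s$ and $d$, then $n_{\mathbb B}(s,\varepsilon)\ge c\,s^3\varepsilon^{-2}$.*

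*(c) For every unit ball,*
$$n_{\mathbb B}(s,\varepsilon)\le C\min\{s^3\varepsilon^{-2},\ s\,\varepsilon^{-6d/(d+2)}\log^{12}(1/\varepsilon)\}.$$

### 3.1. The lower bounds

Let $\mathbb B$ be the Euclidean ball, $S$ its boundary, and $\sigma$ the uniform probability on $S$. The *cosine transform* is
$$\mathcal Cv(p)=\gamma_d\int_S|p\cdot\omega|\,v(\omega)\,d\sigma(\omega),$$
with $\gamma_d$ chosen so that $\mathcal C1=1$. On spherical harmonics of even degree $j\ge2$ it acts as multiplication by a scalar of absolute value
$$\frac{1\cdot3\cdots(j-3)}{(d+1)(d+3)\cdots(d+j-1)}\ge c\,j^{-(d+2)/2};\tag{3.1}$$
see Groemer (1996, Section 3.4). Bourgain *et al* (1989) used these multipliers to prove their lower bound for approximating the ball by zonotopes. The exponent $2(d-1)/(d+2)$ that appears below is theirs.

Let $\phi_0$ be the $\mathbb B$-pmm on $S$ whose density with respect to $\sigma$ is the segment $\gamma_d[-\omega,\omega]$. It is a $d$-dimensional form of Example 2.2 of La Torre and Mendivil (2018). Our hard problems use the product of $\phi_0$ with an unknown ordinary probability. The testing step is Assouad's method (Tsybakov, 2009, Chapter 2).

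**Lemma 3.4** *Let $0<\delta\le1/32$. Let $Q$ be a polytope of dimension at most $s/2$ consisting of continuous functions $S\to[-1/4,1/4]$. Suppose that for every $v\in Q$ there is $v'\in Q$ such that $\mathcal C(v'-v)+\delta$ is nonnegative on $S$ and has maximum greater than $\varepsilon$. Then $n_{\mathbb B}(s,\varepsilon)\ge cs/\delta^2$.*

*Proof* Let $k=\lceil s/2\rceil$ and $\Omega=S\times\{1,\dots,k\}\times\{-1,1\}$. For $\theta\in\{-1,1\}^k$ put
$$\pi_\theta(i,\zeta)=\frac{1+16\delta\zeta\theta_i}{2k},\qquad\phi=\phi_0\otimes\pi_\theta.$$
Then $\mu=\sigma\otimes\pi_\theta$, while $f=\gamma_d[-\omega,\omega]$ does not depend on $\theta$. The decisions are the pairs $(v,u)\in Q\times[-1,1]^k$. The payoff at $(\omega,i,\zeta)$ is
$$\tfrac12+v(\omega)+\tfrac14\zeta u_i\in[0,1].$$

This is a normalized problem of dimension at most $s$. To put it in standard form, take as variables the slacks of the facet inequalities, together with one variable fixed at $1$. By Farkas' lemma, each payoff is a nonnegative combination of these variables. Let $\alpha$ be the nonnegative coefficient vector of least norm. It is bounded, measurable and independent of $\theta$.

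By (2.2),
$$\operatorname{spt}(p,F(v,u))=\tfrac12+\mathcal Cv(p)+4\delta\,\frac{\theta\cdot u}k.$$
If $\theta\cdot u\le3k/4$, the support function of $F(v',\theta)$ exceeds that of $F(v,u)$ by at least $\mathcal C(v'-v)+\delta$. Every $\varepsilon$-solution therefore satisfies $\theta\cdot u>3k/4$.

Changing one sign of $\theta$ changes the law of an event by a Kullback–Leibler divergence of
$$\frac{16\delta}k\log\frac{1+16\delta}{1-16\delta}\le\frac{768\delta^2}k.$$
Suppose that $n\le k/(24576\,\delta^2)$. By Pinsker's inequality, the corresponding laws of the sample are within $1/8$ in total variation. If $\theta$ is uniformly distributed, the output $(\hat v,\hat u)$ of any rule thus satisfies $\mathbb E\,\theta_i\hat u_i\le1/8$ for each $i$. Markov's inequality for the nonnegative variable $1+\theta\cdot\hat u/k$ gives
$$\mathbb P(\theta\cdot\hat u>3k/4)\le\frac{9/8}{7/4}<\frac23.$$
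So for some $\theta$ the rule succeeds with probability less than $2/3$. □

We next construct a polytope in which every function admits a narrow upward bump at little cost elsewhere. The difficulty is to keep the inverse cosine transforms, which are the payoffs, uniformly bounded. We use a hyperbolic cosine potential, as in the balancing games of Spencer (1977).

Let $\mathcal H_\ell$ be the space of even polynomials of degree at most $\ell$, restricted to $S$. Its dimension lies between $c\ell^{d-1}$ and $C\ell^{d-1}$.

**Proposition 3.5** *For each integer $\ell\ge2$ there is a nonempty polytope $Q_0\subset\mathcal H_{2\ell}$ such that every $g\in Q_0$ has the following properties.*

*(i) $\|\mathcal C^{-1}g\|_\infty\le C\ell^{(d+2)/2}\log\ell$.*

*(ii) There are $g'\in Q_0$ and a function $K\ge0$ with maximum $1$ such that $g'-g\ge K-C\ell^{1-d}\log\ell$.*

*Proof* Put $D=\dim\mathcal H_\ell\ge3$, and let $R_p$ be the reproducing kernel of $\mathcal H_\ell\subset L^2(\sigma)$ at $p\in S$. Orthogonal invariance gives $R_p(p)=\|R_p\|_2^2=D$, and hence $|R_p|\le D$. Thus $K_p=(R_p/D)^2\in\mathcal H_{2\ell}$ satisfies
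$$0\le K_p\le1=K_p(p),\qquad\int K_p\,d\sigma=1/D.$$
The function $g_p=K_p-1/D$ has mean zero, with $\|g_p\|_\infty\le1$ and $\|g_p\|_2^2\le1/D$.

Let $T=c\,\ell^{-(d+2)/2}\mathcal C^{-1}$ on $\mathcal H_{2\ell}$. The reproducing kernel of this space gives $\|h\|_\infty\le C\sqrt D\,\|h\|_2$ for its elements. By (3.1), if $c$ is small then $Tg_p$ has the same three properties as $g_p$.

Both $g_p(\omega)$ and $Tg_p(\omega)$ depend only on $p\cdot\omega$. For fixed $\omega$ and uniformly random $p$, each is therefore a random variable $Y$ with $\mathbb EY=0$, $|Y|\le1$ and $\mathbb EY^2\le1/D$. It follows that $\mathbb Ee^{\pm Y}\le1+1/D$.

Define a convex function on $\mathcal H_{2\ell}$ by
$$W(g)=\int_S(\cosh g+\cosh Tg)\,d\sigma,$$
so that $W(0)=2$. Put $g^p=(1-2/D)g+g_p$. If $W(g)\le4$, then
$$\mathbb E_pW(g^p)\le\Big(1+\frac1D\Big)W\Big(\Big(1-\frac2D\Big)g\Big)\le\Big(1+\frac1D\Big)\Big(4-\frac4D\Big)=4-\frac4{D^2}.$$
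The compact convex set $\{W\le4-4/D^2\}$ lies in the interior of $\{W\le4\}$. Choose a polytope $Q_0$ between these two sets. Then for every $g\in Q_0$ there is $p$ with $g^p\in Q_0$.

By Bernstein's inequality on great circles, each $h\in\mathcal H_{2\ell}$ satisfies $|h|\ge\|h\|_\infty/2$ on a cap of radius $1/(4\ell)$. This cap has measure at least $c\ell^{1-d}$. Hence $W(g)\le4$ implies $\|g\|_\infty,\|Tg\|_\infty\le C\log\ell$. This proves (i). Property (ii) follows from $g^p-g=K_p-(2g+1)/D$. □

*Proof of Theorem 3.3(a)* Lemma 3.4 with $Q=\{0\}$ and $\delta=2\varepsilon$ gives $n_{\mathbb B}\ge cs/\varepsilon^2$. This suffices when $s$ or $1/\varepsilon$ is bounded in terms of $d$. Otherwise, take the largest integer $\ell\ge2$ with
$$\dim\mathcal H_{2\ell}\le s/2,\qquad\varepsilon\,\ell^{(d+2)/2}\log\ell\le c.$$
For small $c$, Proposition 3.5 shows that $Q=2\varepsilon\,\mathcal C^{-1}Q_0$ satisfies Lemma 3.4 with $\delta=C\varepsilon\ell^{1-d}\log\ell\le1/32$. We have $\log\ell\le C\log(1/\varepsilon)$, and maximality of $\ell$ gives
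$$\ell^{d-1}\ge c\min\{s,\ \varepsilon^{-2(d-1)/(d+2)}\}\log^{-2}(1/\varepsilon).$$
Substituting into $cs/\delta^2$ proves the bound. □

*Proof of Theorem 3.3(b)* The case $s=1$ was covered above. For $s\ge2$ let $k=\lfloor s/2\rfloor$. Choose smooth even functions $g_1,\dots,g_k\ge0$ on $S$ with disjoint supports and maximum $1$. Their harmonic expansions converge rapidly, so by (3.1) each $\mathcal C^{-1}g_i$ exists and is continuous. Set
$$Q=\Big\{2\varepsilon\sum_it_i\,\mathcal C^{-1}g_i:\ t\in[0,2]^k,\ \sum_it_i\le k\Big\}.$$
For small $\varepsilon$ these functions are bounded by $1/4$. Every admissible $t$ has a coordinate $t_i\le1$, and then $t'=(1-1/k)t+e_i$ is admissible. The corresponding functions satisfy $\mathcal C(v'-v)\ge2\varepsilon g_i-4\varepsilon/k$. Apply Lemma 3.4 with $\delta=4\varepsilon/k$. □

### 3.2. The upper bound

The trade-offs just constructed are the worst possible, up to logarithms.

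**Proposition 3.6** *Consider a normalized problem with $\dim X\le s$, where $s\ge1$, and let $0<\varepsilon\le1/2$. There is $x\in X$ with $\operatorname{gap}_\delta(x)\le\varepsilon$ for*
$$\delta=\max\{\varepsilon/s,\ c\,\varepsilon^{3d/(d+2)}\log^{-6}(1/\varepsilon)\}.$$

*Proof* For the first value of $\delta$, let $\lambda_p$ be the linear part of $x\mapsto\operatorname{spt}(p,F(x))$, defined on the span of $X-X$. The compact convex set $L=\operatorname{conv}\{\lambda_p:p\in\mathbb S^*\}$ has dimension at most $s$. By the Minkowski–Radon theorem, its centroid $\bar\lambda$ satisfies $\bar\lambda-L\subseteq s(L-\bar\lambda)$ (see Schneider, 2014). So each $\lambda_p$ equals $(s+1)\bar\lambda-s\lambda'$ for some $\lambda'\in L$.

Choose $x\in X$ with $\bar\lambda(y-x)\le0$ for all $y\in X$. If $F(x)\subseteq F(y)+\delta\mathbb B$, then $\lambda'(y-x)\ge-\delta$ for all $\lambda'\in L$. Hence $\lambda_p(y-x)\le s\delta$ for every $p$, as required.

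For the second value, take an $\varepsilon/4$-net $p_1,\dots,p_N$ of $\mathbb S^*$ in the dual norm, with $2\le N\le(12/\varepsilon)^d$. Apply Proposition 2.3 with $r^{(d+2)/2}=c\,\varepsilon\log^{-5/2}(1/\varepsilon)$. For small $c$, the set $P$ satisfies the hypothesis of Theorem 2.6 with accuracy $\varepsilon/2$ and
$$k\le C\varepsilon^{-2(d-1)/(d+2)}\log^5(1/\varepsilon).$$
We obtain $x\in X$ at which losses of at most $c\,\varepsilon/(k\log(1/\varepsilon))$ allow gains of at most $\varepsilon/2$ at the points $p_i$. Support functions of subsets of $\mathbb B$ are $1$-Lipschitz in the dual norm. The gains are therefore at most $\varepsilon$ on all of $\mathbb S^*$. □

*Proof of Theorem 3.3(c)* Put
$$\delta=\max\{\varepsilon/(10s),\ c\,\varepsilon^{3d/(d+2)}\log^{-6}(1/\varepsilon)\}.$$
For small $c$ we have $\delta\le\varepsilon/10$, and by Proposition 3.6 every normalized problem on $X$ has a point $x^*$ with $\operatorname{gap}_{5\delta}(x^*)\le\varepsilon/2$.

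Fix a finite set $X_0\subseteq X$ with $X\subseteq X_0+\delta(X-X)$. Define $\operatorname{gap}^n$ as in Definition 3.1, with $F^n$ in place of $F$. The rule returns the first minimizer $\hat x$ of $\operatorname{gap}^n_{2\delta}$ in a fixed ordering of $X_0$. The empirical gap is upper semicontinuous in the data, so the rule is measurable.

For $p\in\mathbb S^*$, the affine function (2.2) takes values in $[0,1]$ on $X$. Hence some $x_0\in X_0$ has $d_H(F(x_0),F(x^*))\le\delta$, and so $\operatorname{gap}_{4\delta}(x_0)\le\varepsilon/2+\delta$. Take $n=\lceil Cs/\delta^2\rceil$. By Lemma 2.2, with probability at least $2/3$ we have $d_H(F^n,F)\le\delta$ throughout $X$. On this event,
$$\operatorname{gap}_0(\hat x)\le\operatorname{gap}^n_{2\delta}(\hat x)+2\delta\le\operatorname{gap}^n_{2\delta}(x_0)+2\delta\le\operatorname{gap}_{4\delta}(x_0)+4\delta\le\varepsilon.\qquad\square$$

## 4. Examples

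Two simpler rules suggest themselves: take any solution of the sampled problem, or maximize a fixed average of its scalarizations. The following examples show why we used neither.

**Example 4.1** (*solutions of the sampled problem*) We take the data of Example 4.2 in La Torre and Mendivil (2018). There are two states, with $\phi(\omega_1)=[-1/2,0]$ and $\phi(\omega_2)=[-1/2,1]$. Three investments have returns $(1/4,1/4)$, $(0,1/2)$ and $(1/2,0)$ in these states, and $X$ is the simplex. Then
$$F(x)=[-\tfrac14,\ \tfrac14x_1+\tfrac12x_2].$$
The only solution is $(0,1,0)$, and $\operatorname{gap}_0(0,0,1)=1/2$.

Here $\mu=(1/3,2/3)$, $f(\omega_1)=[-3/2,0]$ and $f(\omega_2)=[-3/4,3/2]$. If $q_n$ is the empirical frequency of $\omega_1$, then
$$\operatorname{spt}(-1,F^n(x))=\tfrac14+(q_n-\tfrac13)\big(\tfrac3{16}x_1-\tfrac38x_2+\tfrac34x_3\big).$$
Whenever $q_n>1/3$, the point $(0,0,1)$ is the unique maximizer of this function, so it solves the sampled problem. Almost surely this happens infinitely often. If each coefficient is estimated from its own independent sample, the same point is the unique maximizer with probability bounded away from zero for large $n$. The Hewitt–Savage law then gives the same conclusion.

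Thus, almost surely, some sequence of sampled solutions has a cluster point that is not a solution. Theorem 3.6 of that paper therefore fails as stated. Its proof establishes a strict inequality in one direction $p$, whereas inclusion requires an inequality in every direction.

**Example 4.2** (*fixed weights*) Let $\mathbb B$ be Euclidean, $d\ge2$ and $\varepsilon\le c$. Fix any probability measure $\nu$ on $S$, and consider the rule that maximizes $\int\operatorname{spt}(p,F^n(x))\,d\nu(p)$.

Take a smooth bump $g\ge0$ of height $4\varepsilon$ on a cap of radius $C\sqrt\varepsilon$, obtained by rescaling a fixed profile. For large $C$ its $C^2$ norm is small, so $1\pm g$ are the support functions of convex bodies $K_\pm$ containing $0$. Averaging over rotations shows that the cap can be placed so that
$$\bar g:=\int g\,d\nu\le C\varepsilon^{(d+1)/2}.$$
Let $\Omega=\{+,-\}$ and $\phi(\pm)=K_\pm/2$. Let $\alpha_1,\alpha_2$ be the indicators of $+$ and $-$, and impose $x_1+x_2=1$. Then $F(0,1)\subset F(1,0)$, and these sets are at distance $4\varepsilon$.

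Write $\mu_+=\mu(\{+\})\in[1/2,2/3]$, and let $q_n$ be the empirical frequency of $+$. The two vertices receive the scores
$$\frac{q_n(1+\bar g)}{2\mu_+}\qquad\text{and}\qquad\frac{(1-q_n)(1-\bar g)}{2(1-\mu_+)}.$$
The rule returns $(0,1)$ whenever $q_n<\mu_+-\bar g$. By the Berry–Esseen theorem, this has probability at least $1/2-C\bar g\sqrt n-C/\sqrt n$. The rule therefore fails with probability greater than $1/3$ for all
$$C\le n\le c\,\varepsilon^{-(d+1)},$$
even though $s=1$. For $d\ge3$ the exponent $d+1$ exceeds $6d/(d+2)$.

## 5. Conclusions

For normalized problems under a probability multimeasure, finding a nearly undominated decision is harder than estimating the objective. For the Euclidean ball in fixed dimension $d\ge2$, the sample size exceeds the classical $s/\varepsilon^2$ by the factor $\min\{s,\varepsilon^{-2(d-1)/(d+2)}\}^2$, up to logarithms. To the same precision, no other unit ball is worse.

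Three questions remain open. We have not determined the correct power of the logarithm. Our lower bounds use specially constructed polytopes, so the rate for a portfolio simplex of the same dimension may be better. Finally, the rule in the upper bound is an exhaustive search, and we do not know whether a computationally efficient rule attains the same sample size.
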